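# For which information structures do stochastic Lagrange multipliers exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many participants choose bounded finite-dimensional decisions, each observing a signal in a standard Borel space. We consider concave problems that satisfy Slater conditions and in which any admissible decision of one participant can be completed to a solution of any constraint it enters. We find a necessary and sufficient condition on the joint law of the signals for all such problems to have integrable Lagrange multipliers. For countably valued signals it says that every ball in the graph of the information structure contains finitely many cycles. A second criterion covers sequential problems with complete recourse in which the past may be forgotten.

## 1. Introduction

**1.** Evstigneev [4] constructed integrable Lagrange multipliers for the phase constraints and the information constraints of a concave multistage problem. He also recorded Dynkin's reading of the multipliers of the second kind: they define a fair insurance under which the optimal program is never regretted. The σ-algebras in [4] increase with time, but the proof uses this only in dealing with the phase constraints. We ask what property of information is really needed. *For which information structures can every regular problem be insured?*

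Some restriction is necessary. Let one participant observe a fair coin $\xi_1=\pm1$, and another an independent signal $\xi_2$ taking every positive integer value. They choose $a_1,a_2\in[-2,2]$ subject to $|a_1-a_2|\le 1+1/\xi_2$, and the payoff is $\xi_1a_1$. The constraint is strictly feasible, and either participant's decision can always be matched by the other's. Feasibility forces $x_1(1)-x_1(-1)\le2$, so the program $(\xi_1,0)$ is optimal. It lies in the interior of the admissible set in every situation. An insurance would therefore have to cancel the payoff $\xi_1a_1$, and such an insurance is not fair to someone who knows $\xi_1$.

**2.** Prices of information for increasing σ-algebras go back to Rockafellar and Wets [12], and their existence theorem has been generalized by Pennanen and Perkkiö [10, 11]. Evstigneev and Taksar [5] construct multipliers for random fields on directed graphs. The closest work is that of Evstigneev, Vanaei and Zhitlukhin [6] on teams. There the σ-algebras increase along a partial order, so that every constraint has a participant who knows everything entering it. Arbitrary σ-algebras are allowed in [6, Theorem 3], where there are no phase constraints.

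These results give sufficient conditions for existence. We allow constraints joining participants with incomparable information, and obtain conditions on the joint law of the signals that are both necessary and sufficient. For countably valued signals, the main condition is a stronger relative of Bowditch's fineness of graphs [3]. Infinitely many cycles through the same two signals may be harmless. For general signals, the complete absence of cycles may not be enough.

## 2. The results

**1.** On a probability space $(\Omega,\mathcal F,P)$ let $\xi_1,\dots,\xi_N$ be random elements of disjoint standard Borel spaces $S_1,\dots,S_N$. Put $\mathcal F_t=\sigma(\xi_t)$ and $E_t=E(\cdot\,|\,\mathcal F_t)$. Fix a family $\mathcal J$ of non-empty subsets of $\{1,\dots,N\}$; these are the groups of participants bound by a constraint. The pair $(\xi,\mathcal J)$ is the *information structure*.

Write $\xi_I=(\xi_t)_{t\in I}$ and $S_I=\prod_{t\in I}S_t$. Points of $S=\bigsqcup_tS_t$ are called *signals*, and points of $Y=\bigsqcup_{I\in\mathcal J}S_I$ are called *situations*. We regard $S$ and $Y$ as disjoint. The coordinates of a situation $e$ are denoted by $e(t)$, and $v\in e$ means that $v$ is one of them. Let $\mu$ on $S$ be the sum of the laws of the $\xi_t$, and $\nu$ on $Y$ the sum of the laws of the $\xi_I$.

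For $v\in S_t$ let $A(v)$ be a subset of a finite-dimensional space $V_t$. For $e\in Y$ let $g(e,\cdot)$ be a function on $A(e)=\prod_{v\in e}A(v)$ with values in $\mathbb R^n$. Inequalities between vectors, or between a vector and a number, are understood coordinatewise. Let $X$ consist of the $\mathcal F$-measurable $x=(x_1,\dots,x_N)$ with $x_t\in A(\xi_t)$ a.e., and let $f$ be a real functional on $X$. We consider the following problem.

**(I)** Find the maximum of $f$ over those $x\in X$ for which

$$g_I(x):=g\big(\xi_I,(x_t)_{t\in I}\big)\ge0\quad\text{a.e.}\quad(I\in\mathcal J),\tag{1}$$

$$x_t\text{ is }\mathcal F_t\text{-measurable}\quad(t=1,\dots,N).\tag{2}$$

Let $H$ be the set of $x\in X$ satisfying (2). We identify its elements with Borel functions $x(v)\in A(v)$ on $S$, and write $g(e,x)$ for $g(e,(x(v))_{v\in e})$.

The first five assumptions correspond to those of [4].

**(A)** The sets $A(v)$ are non-empty, convex, compact and uniformly bounded, and their graph is Borel.

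**(B)** The function $g(e,a)$ is bounded and Borel, and it is concave and continuous in $a$.

**(C)** The functional $f$ is concave, and $f(x^k)\to f(x)$ whenever $x^k\to x$ a.e. in $X$.

**(D)** For some $\hat x\in H$ and some number $\kappa>0$, $g(e,\hat x)\ge\kappa$ for almost all $e$.

**(E)** For some $x^\circ\in H$, the sets $A(v)$ contain balls of a fixed positive radius centred at $x^\circ(v)$.

Under these assumptions (I) has a solution $\bar x$. As in [4], it is enough to apply Komlós' theorem to a maximizing sequence. We say that the problem *has prices* if there are integrable $\sigma(\xi_I)$-measurable $p_I\ge0$ and integrable $q_t$ such that

$$f(x)+\sum_I Ep_Ig_I(x)+\sum_tEq_t(x_t-E_tx_t)\le f(\bar x)\qquad(x\in X).\tag{3}$$

Call a problem *simple* if $A(v)=[-1,1]$, the function $g$ is affine in $a$, and $f(x)=E\sum_tb(\xi_t)x_t$ for a bounded Borel function $b$ on $S$. A simple problem *can be insured* if there are integrable $q_t$ with the following property. For each solution $\bar x$ and almost every $\omega$, the point $\bar x(\omega)$ maximizes

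$$\sum_tb(\xi_t)a_t+\sum_t(q_t-E_tq_t)a_t\tag{4}$$

among all $a\in[-1,1]^N$ satisfying the phase constraints (1) at $\omega$. In Dynkin's terms, $(E_tq_t)a_t$ is the fee and $q_ta_t$ is the premium.

**2.** When no participant comes last, we replace the recourse condition of [4] by a symmetric one.

**(F)** For every $e\in Y$, $v\in e$ and $a_v\in A(v)$, there is $a\in A(e)$ with $v$-th coordinate $a_v$ and $g(e,a)\ge0$.

Thus $A(v)$ is the projection of each constraint set involving $v$. In other words, participants know which of their own decisions are admissible.

Consider the bipartite graph on $S\sqcup Y$ in which $v$ is joined to $e$ when $v\in e$. A *walk of length* $r\ge1$ from $v_0$ to $v_r$ is a sequence

$$v_0,e_1,v_1,\dots,e_r,v_r,\qquad v_{i-1},v_i\in e_i,\quad v_{i-1}\ne v_i,\quad e_i\ne e_{i+1}.$$

So a walk never retraces its last move, but it may intersect itself or be closed. It *lies in* $D\subseteq Y$ if all the $e_i$ belong to $D$, and it *meets* $D$ if at least one does. The decisive property of the information structure is the following.

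**(T)** There are a Borel set $Y_0\subseteq Y$ of full measure and, for each $r$, finite sets $K_r(v)\subseteq Y$, $v\in S$, with Borel graph, such that all situations of any walk of length at most $r$ lying in $Y_0$ and leading from $v$ to $w$ belong to $K_r(v)\cup K_r(w)$.

**Theorem 1.** *For any information structure the following assertions are equivalent.*

(a) *Every problem satisfying (A)–(F) has prices.*

(b) *Every simple problem satisfying (A)–(F) can be insured.*

(c) *Condition (T) holds.*

In particular, the answer depends only on the null sets of the law of the signals, and scalar linear problems detect every obstruction.

**Corollary 1.** *Let the spaces $S_t$ be countable, and retain in the graph only the signals and situations of positive probability. Then (T) holds if and only if every ball of finite radius in this graph contains finitely many cycles.*

**Corollary 2.** *Let $N=2$ and $\mathcal J=\{\{1,2\}\}$. Independent signals satisfy (T) if and only if, up to null sets, one is constant or both take finitely many values. Jointly Gaussian vectors satisfy (T) if and only if one is a.e. a function of the other.*

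Two further examples with $N=2$ show the scope of the criterion. In them we draw a situation as an edge between its two signals.

*Example 1.* Join two signals by otherwise disjoint paths of lengths $2,4,6,\dots$, and give every edge positive probability. Infinitely many cycles pass through these two signals. Nevertheless (T) holds, by Corollary 1.

*Example 2.* Let $\sigma_1,\sigma_2,\dots$ freely generate a free subgroup of $SO(3)$. Let $\xi_1$ have the Haar distribution, and let $\xi_2=\sigma_\zeta\xi_1$, where $\zeta$ is independent of $\xi_1$ and takes every positive integer value. The edges $(v,\sigma_kv)$ form a graph without cycles. Nevertheless (T) fails (see Section 4.5).

**3.** We also answer the question for the sequential scheme of [4], allowing partially ordered time as in [6]. Let $\preceq$ be a partial order on $\{1,\dots,N\}$, put $I_t=\{j:j\preceq t\}$, and let $\mathcal J=\{I_1,\dots,I_N\}$. A situation $e\in S_{I_t}$ is now a *history*, and $e(t)$ is its *last signal*. No inclusions between the $\mathcal F_t$ are assumed. The recourse condition takes this form.

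**(F′)** For every $e\in S_{I_t}$ and all $a_j\in A(e(j))$, $j\prec t$, there is $a_t\in A(e(t))$ with $g(e,a)\ge0$.

Given $Y_0\subseteq Y$, call $e\in Y_0$ *forgotten* if another history in $Y_0$ has the same last signal.

**Theorem 2.** *In the sequential scheme the following assertions are equivalent.*

(a) *Every problem satisfying (A)–(E) and (F′) has prices.*

(b) *Every simple problem satisfying (A)–(E) and (F′) can be insured.*

(c) *For some Borel set $Y_0$ of full measure, each signal is a coordinate of only finitely many forgotten histories.*

If the σ-algebras increase along the order, $Y_0$ can be chosen with no forgotten histories. For a linear order this gives the theorem of [4] in the case of σ-algebras generated by signals. On the other hand, (a) already fails if a single coin toss is forgotten and is replaced by an independent signal with infinitely many values.

Section 3 collects the auxiliary facts, and the proofs follow in Section 4.

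## 3. Lemmas from functional analysis and measure theory

**1.** We use the following known results.

**(FA1)** (Kuhn–Tucker; see [4, Section 3].) Let $f$ be a concave functional on a convex set $H$, and let $G:H\to L_\infty$ be concave, with $G(\hat x)\ge\kappa>0$ for some $\hat x$. If $\bar x$ maximizes $f$ subject to $G\ge0$, then $f(x)+\pi(G(x))\le f(\bar x)$ on $H$ for some non-negative $\pi\in L_\infty^*$.

**(FA2)** (Yosida and Hewitt [13].) On a finite measure space, each $\pi\in L_\infty^*$ equals $\pi^a+\pi^s$, where $\pi^a$ is given by an integrable function and $\pi^s(z)=\pi^s(\chi_{\Delta_k}z)$ for certain sets $\Delta_k$ with measures tending to zero. Both parts are non-negative if $\pi$ is. By taking intersections and deleting a null set, we may suppose that $\Delta_k\downarrow\emptyset$.

**(FA3)** (Komlós [9].) A bounded sequence in $L_1$ has a subsequence whose arithmetic means converge a.e.

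**(FA4)** (See [7, 15.1, 18.10, 18.18].) A countable-to-one Borel map between standard Borel spaces takes Borel sets to Borel sets. Its domain splits into countably many Borel sets on which it is injective. A Borel set in a product of Polish spaces with non-empty compact sections has a Borel selection.

**(FA5)** (Kellerer [8, Section 2].) Let $\lambda_i$ be finitely many finite measures on standard Borel spaces $Z_i$, and let $W\subseteq\prod Z_i$ be Borel. Suppose that every measure on $W$ with marginals at most $\lambda_i$ has mass at most $\delta$, where $\delta>0$. Then there are Borel $h_i\ge0$ with $\sum h_i(z_i)\ge1$ on $W$ and $\sum\int h_i\,d\lambda_i\le2\delta$.

Kellerer's theorem states that, for probability measures $\lambda_i$, the supremum of $\eta(W)$ over their couplings equals the infimum of $\sum\int h_i\,d\lambda_i$ over Borel $h_i$ with $\sum h_i\ge\chi_W$. To obtain (FA5), add a point to each $Z_i$ so as to equalize the total masses. Since $\sum\inf h_i\ge0$, the $h_i$ can be made non-negative by adding constants with sum zero.

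**2.** The next two lemmas are proved by random choice. The first is a measurable form of colour coding [1].

**(FA6)** *Let $z_1,\dots,z_l$ be measurable maps from a measure space of finite mass $\theta$ into a standard Borel space, with pairwise distinct values at every point. Then there are disjoint Borel sets $C_1,\dots,C_l$ such that $\{z_i\in C_i\text{ for all }i\}$ has measure at least $l^{-l}\theta/2$.*

*Proof.* Choose a finite Borel partition which separates all the $z_i$ on a set of measure at least $\theta/2$. Colour its cells independently and uniformly with the colours $1,\dots,l$, and let $C_i$ be the union of the cells of colour $i$. The expected measure of the set in question is at least $l^{-l}\theta/2$. ∎

**(FA7)** *Let $\lambda$ be a non-zero finite measure on a standard Borel space $Z$. Let $\alpha_1,\alpha_2:Z\to S$ be Borel maps, neither of which is injective on any Borel set of positive measure. Then there are Borel sets $Z_k$ with $\lambda(Z_k)\to0$, and measures $\eta_k\ll\lambda$ carried by $Z_k$, such that $\eta_k(Z)\ge\lambda(Z)/2$ and the image measures satisfy $\alpha_i\eta_k\le\alpha_i\lambda$ for $i=1,2$.*

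*Proof.* We may assume $\lambda(Z)=1$. The conditional distributions of $\lambda$ given $\alpha_i$ are a.e. atomless. Indeed, their atoms form a Borel set on which $\alpha_i$ is countable-to-one, and this set is null by (FA4) and the hypothesis.

Take a finite Borel partition of $Z$ and select each cell independently with probability $1/k$. Let $Z_k$ be the union of the selected cells, and put $h=k\chi_{Z_k}$ and $h_i=E_\lambda(h\,|\,\alpha_i)$. The expectation of $\int(h_i-1)^2d\lambda$ over the selection is at most

$$k\int\sum_C\lambda(C\,|\,\alpha_i)^2\,d\lambda ,$$

where $C$ runs over the cells. This tends to zero along refining partitions that separate points, because the conditional distributions are atomless. Hence for some partition and some selection $\|h_1-1\|_1+\|h_2-1\|_1\le1/4$. In particular $3/4\le\int h\,d\lambda\le5/4$, so $\lambda(Z_k)\le2/k$.

Let $\eta_k$ have density $h/\max(1,h_1,h_2)$ with respect to $\lambda$. Then $\alpha_i\eta_k\le\alpha_i\lambda$, and

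$$\eta_k(Z)\ge\int h\,d\lambda-\sum_i\int_{\{h_i>1\}} h\,(1-1/h_i)\,d\lambda=\int h\,d\lambda-\sum_i\int(h_i-1)^+d\lambda\ge\tfrac12 .\qquad∎$$

**3.** The last lemma is needed only for Theorem 2.

**(FA8)** *Let $\lambda$ be a finite measure on a standard Borel space $Z$, and let $\alpha:Z\to S$ be a Borel map which is not finite-to-one on any Borel set of full measure. Then there are a Borel function $\gamma:Z\to(0,1]$ and a Borel set $U$ with $\alpha\lambda(U)>0$ having the following property. If $\varphi$ is Borel and $\varphi\circ\alpha\le\gamma$ a.e., then $\varphi\le0$ $\alpha\lambda$-a.e. on $U$.*

*Proof.* Embed $Z$ in $[0,1]$. Let $\lambda_v$ be the conditional distribution given $\alpha=v$, and $\lambda_v^c$ its continuous part. For $v=\alpha(z)$, let $\gamma(z)$ be the first positive number among $\lambda_v\{z\}$, $\lambda^c_v[0,z]$ and $1$. Put

$$U=\{v:\lambda_v\{\gamma<1/k\}>0\text{ for all }k\}.$$

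For almost all $v\notin U$, the measure $\lambda_v$ has no continuous part and only finitely many atoms. If $U$ were null, $\alpha$ would therefore be finite-to-one on a set of full measure. Finally, for almost all $v$ we have $\varphi(v)\le\gamma$ $\lambda_v$-a.e., and for $v\in U$ this gives $\varphi(v)\le0$. ∎

## 4. Proofs of the results

### 4.1. Two general propositions

The first proposition follows the scheme of [4, 12]. It isolates the place where the information structure matters.

**Proposition 1.** *Assume (A)–(E). Suppose that for all $x\in H$, $\varepsilon>0$ and Borel sets $\Delta_k\downarrow\emptyset$ in $Y$, there are $x^k\in H$ such that $x^k\to x$ a.e. and $g(e,x^k)\ge-\varepsilon$ for almost all $e\in\Delta_k$. Then the problem has prices.*

*Proof.* Apply (FA1) to $G(x)=g(\cdot,x)\in L_\infty(Y,\nu;\mathbb R^n)$, and decompose $\pi$ by (FA2). For the corresponding sets $\Delta_k$ and programs $x^k$,

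$$f(x^k)+\pi^a(G(x^k))\le f(\bar x)+\varepsilon\,\pi^s(\mathbf 1).$$

Let $k\to\infty$ and then $\varepsilon\to0$. If $p$ is the density of $\pi^a$ and $p_I=p(\xi_I)$, we obtain

$$f_1(x):=f(x)+\sum_I Ep_Ig_I(x)\le f(\bar x)\qquad(x\in H).$$

The functional $f_1$ is defined on $X$ and satisfies (C). Let $\mathcal N$ be the subspace of $L_\infty(\Omega;\prod V_t)$ defined by (2). The convex set $\{(x,s):x\in X,\ s<f_1(x)\}$ has interior points, by (C) and (E), and it does not meet $\mathcal N\times\{f(\bar x)\}$. Separation gives $(\rho,\beta)\ne0$ such that $\rho$ vanishes on $\mathcal N$, $\beta\ge0$, and $\rho(x)+\beta f_1(x)\le\beta f(\bar x)$ on $X$. If $\beta=0$, then $\rho\le0$ on a ball centred at $x^\circ\in\mathcal N$, which forces $\rho=0$. So we may take $\beta=1$.

Let $\rho^a$ have density $(q_t)$, and let $\rho^s$ be carried by sets $\Gamma_k\downarrow\emptyset$. Given $x\in X$, put $y_t=E_tx_t$. Then $y\in H$, since the sets $A(v)$ are closed and convex. Let $z^k$ equal $y$ on $\Gamma_k$ and $x$ elsewhere. We have

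$$\rho(z^k)=\rho(z^k-y)=\rho^a\big(\chi_{\Omega\setminus\Gamma_k}(x-y)\big)\to\rho^a(x-y).$$

Passing to the limit in $f_1(z^k)+\rho(z^k)\le f(\bar x)$ gives (3). ∎

**Proposition 2.** *A simple problem with prices can be insured. A simple problem cannot be insured if $g(e,0)>0$ for all $e$, the program $0$ is a solution, and $b$ is not a.e. zero.*

*Proof.* Substituting $\bar x$ in (3) shows that $p_Ig_I(\bar x)=0$ a.e. and that $\bar x$ maximizes the left-hand side of (3) on $X$. That side is the expectation, at $a=x(\omega)$, of the sum of (4) and $\sum_Ip_Ig(\xi_I,(a_t)_{t\in I})$. So $\bar x(\omega)$ maximizes this affine function on the cube a.e., and the first assertion follows.

Under the assumptions of the second assertion, $0$ is an interior point of the admissible set for every $\omega$. If it maximizes (4), then $b(\xi_t)+q_t-E_tq_t=0$. Applying $E_t$ gives $b(\xi_t)=0$ a.e. for all $t$, a contradiction. ∎

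This proves (a)⇒(b) in both theorems.

### 4.2. Proof of Theorem 1: (c) implies (a)

We verify the hypothesis of Proposition 1. We may suppose that $\Delta_k\subseteq Y_0$ and that $g(e,\hat x)\ge0$ on $\Delta_k$. Let $c$ bound the absolute values of the coordinates of $g$, and choose a positive integer $r\ge c/\varepsilon$. Put

$$B_k=\{v:K_{2r}(v)\cap\Delta_k\ne\emptyset\}.$$

These sets are Borel by (FA4), and they decrease to $\emptyset$ because each $K_{2r}(v)$ is finite. Fix $k$ and put $L_0=S\setminus B_k$. By (T), no walk of length at most $2r$ lying in $\Delta_k$ has both ends in $L_0$.

Let $d(v)=0$ on $L_0$. Elsewhere let $d(v)$ be the least length of a walk in $\Delta_k$ from $L_0$ to $v$, or $\infty$ if there is none. Put

$$L_j=\{v:d(v)=j\},\qquad D_j=\{e\in\Delta_k:\min_{v\in e}d(v)=j\}.$$

For $j<r$ we have the following.

(i) Each $e\in D_j$ has exactly one coordinate in $L_j$, and its other coordinates are in $L_{j+1}$.

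(ii) Each $v\in L_{j+1}$ is a coordinate of exactly one $e\in D_j$.

Indeed, a shortest walk from $L_0$ passes successively through $D_0,D_1,\dots$. If (i) or (ii) failed, two such walks could be joined into a walk with both ends in $L_0$, of length $2j+1$ or $2j+2$ respectively. By induction and (FA4), the sets $D_j$ and $L_{j+1}$ are Borel for $j<r$.

Define $y=x$ on $L_0$. Suppose that $y$ is defined on $L_j$, where $j<r$. By (i), (F) and (FA4), there is a Borel choice of $a(e)\in A(e)$, $e\in D_j$, which agrees with $y$ at the coordinate lying in $L_j$ and satisfies $g(e,a(e))\ge0$. By (ii), the remaining coordinates of the vectors $a(e)$ define $y$ unambiguously on $L_{j+1}$.

We now pass gradually from $y$ to the Slater program. Put

$$x^k(v)=\Big(1-\frac{d(v)}r\Big)y(v)+\frac{d(v)}r\,\hat x(v)\quad\text{if }d(v)\le r,$$

and $x^k(v)=\hat x(v)$ otherwise. Since $x^k=x$ outside $B_k$, we have $x^k\to x$.

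Let $e\in D_j$, $j<r$. Let $a'\in A(e)$ agree with $y$ at the coordinate in $L_j$ and with $\hat x$ at the others. On the coordinates of $e$,

$$x^k=\Big(1-\frac{j+1}r\Big)a(e)+\frac1r\,a'+\frac jr\,\hat x .$$

Concavity gives $g(e,x^k)\ge-c/r\ge-\varepsilon$. For any other $e\in\Delta_k$ we have $x^k=\hat x$ at all coordinates of $e$, so $g(e,x^k)\ge0$. ∎

### 4.3. Proof of Theorem 1: (b) implies (c)

A *flow of length* $r$ is a finite Borel measure on the walks of length $r$ under which the distributions of $v_0$ and $v_r$ are at most $\mu$, and those of all the $e_i$ are absolutely continuous with respect to $\nu$. Since

$$\nu\{e:e\text{ has a coordinate in }B\}\le|\mathcal J|\,\mu(B),\tag{5}$$

the distributions of all the $v_i$ are then absolutely continuous with respect to $\mu$.

A sequence of flows $\eta_k$ of the same length *escapes* if their masses are bounded away from zero and there are Borel sets $\Delta_k$, with $\nu(\Delta_k)\to0$, such that $\eta_k$-almost every walk meets $\Delta_k$.

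The *pattern* of a walk records which of the spaces $S_t$, $S_I$ its terms belong to, and which terms coincide. There are finitely many patterns of each length.

The proof has four steps.

**1st step.** *If some sequence of flows escapes, then (b) is false.*

Take an escaping sequence of the least possible length $r$. We shall repeatedly pass to subsequences and restrict the flows to Borel sets, keeping their masses bounded away from zero.

For $0<i<r$ let $\rho_{k,i}$ be the density of the distribution of $v_i$ under $\eta_k$. For every $C\ge1$,

$$\eta_k\{\rho_{k,i}(v_i)\le C\}\to0 .$$

Otherwise we could restrict the flows to these sets, divide them by $C$, and cut the walks at $v_i$. One of the two pieces meets $\Delta_k$ on at least half of the mass, and this would give a shorter escaping sequence.

Letting $C$ grow slowly with $k$, we find sets $B_k=\bigcup_i\{\rho_{k,i}>C_k\}$ with $\mu(B_k)\to0$ which, after a restriction, contain all interior signals of the walks of $\eta_k$. If $r=1$, then $B_k=\emptyset$. If $r>1$, replace $\Delta_k$ by the set of situations with a coordinate in $B_k$. In either case the walks now lie in $\Delta_k$, and $\nu(\Delta_k)\to0$ by (5).

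Next we make these sets disjoint. By absolute continuity, along a sufficiently sparse subsequence the following walks together have at most half of the mass of $\eta_k$: those with a term in $\bigcup_{l>k}(B_l\cup\Delta_l)$, and those with $v_0\in\bigcup_lB_l$. Discard these walks, and remove from $B_k$ and $\Delta_k$ all the later sets. The $B_k$ are now pairwise disjoint, so are the $\Delta_k$, and $v_0$ belongs to none of the $B_l$. We may also suppose that all walks of all the $\eta_k$ have the same pattern.

Let $m\le r$ be the largest number for which $v_0,e_1,\dots,e_{m-1},v_{m-1}$ are distinct. One of three cases occurs.

1. $e_m=e_{j+1}$ for some $j\le m-3$. Put $w=v_j$ and $v^*=v_0$.
2. $e_m$ is new, and $v_m=v_j$ for some $j\le m-2$. Put $w=v_j$ and $v^*=v_0$.
3. Both $e_m$ and $v_m$ are new, and hence $m=r$. Put $w=v^*=v_r$.

In every case $w\in e_m$ and $w\ne v_{m-1}$. Define the indices $t_i$ and $\tau$ by $v_i\in S_{t_i}$ and $w\in S_\tau$.

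By (FA6), after one more restriction we have

$$v_i\in B_{k,i}\subseteq B_k\quad(0<i<m),\qquad e_i\in\Delta_{k,i}\subseteq\Delta_k\quad(1\le i\le m).$$

These Borel sets are disjoint, except that $\Delta_{k,m}=\Delta_{k,j+1}$ in case 1. We take each $\Delta_{k,i}$ inside the space $S_I$ prescribed by the pattern. Put $\hat x=-1+i/m$ on $\bigcup_kB_{k,i}$, and $\hat x=-1$ elsewhere.

We construct a simple problem. For $1\le i<m$, in the situations $e\in\Delta_{k,i}$ with $\hat x(e(t_i))-\hat x(e(t_{i-1}))=1/m$, impose

$$a_{t_{i-1}}\le a_{t_i}+1/k.\tag{6}$$

In the situations $e\in\Delta_{k,m}$ impose

$$a_{t_{m-1}}+a_\tau\le1/k.\tag{7}$$

Let the two coordinates of $g$ be the slacks in (6) and (7), with the value $1$ where the inequality is not imposed. Then $g(e,0)>0$ and $g(e,\hat x)\ge1/m$ for all $e$, so (D) holds.

To check (F), take any $z\in[-1,1]$. Give all decisions in $e$ the value $z$, except that $a_{t_{m-1}}=-z$ when $e\in\Delta_{k,m}$. This satisfies the constraints. The two inequalities occur together only in case 1, and there the indices $t_j,t_{j+1},t_{m-1}$ are distinct, because $v_j,v_{j+1},v_{m-1}$ are distinct coordinates of one situation. As $z$ varies, each decision takes every value in $[-1,1]$.

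Let $x\in H$ satisfy (1). By absolute continuity, along $\eta_k$-almost every walk

$$x(v_{i-1})\le x(v_i)+1/k\quad(1\le i<m),\qquad x(v_{m-1})+x(w)\le1/k.$$

Hence $x(v_0)+x(w)\le m/k$. In cases 1 and 2 we also have $x(v_0)\le x(w)+m/k$. Thus in all cases

$$x(v_0)+x(v^*)\le2m/k.$$

Let $b_k$ be the sum of the densities of the distributions of $v_0$ and $v^*$ under $\eta_k$. Then $0\le b_k\le2$, the integrals $\int b_k\,d\mu$ are bounded away from zero, and $\limsup_k\int b_kx\,d\mu\le0$. Let $b$ be a weak* cluster point of the $b_k$ in $L_\infty(\mu)$. It is not zero, and $\int bx\,d\mu\le0$ for every feasible $x$. With this $b$ the program $0$ is optimal, and by Proposition 2 the problem cannot be insured.

From now on we assume that no sequence of flows escapes.

**2nd step.** Fix regular conditional distributions, and for $e\in S_I$ and $v=e(t)$ put

$$P(e|v)=P(\xi_I=e\mid\xi_t=v).$$

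This is a Borel function, and $\sum_{e\ni v}P(e|v)\le|\mathcal J|$. Call a walk of length $r$ *invisible* if $P(e_1|v_0)=P(e_r|v_r)=0$. We claim that *some null set of situations meets every invisible walk.*

It is enough to treat the invisible walks of a fixed length $r$ which contain no shorter invisible walk. For these, $P(e_{i+1}|v_i)>0$ when $0<i<r$. So the map $e_1$ is countable-to-one on the Borel set of such walks. By (FA4), this set splits into countably many Borel pieces $Z$ on which $e_1$ is injective and the pattern is constant. We show that $\nu(e_1(Z))=0$ for each piece.

Suppose otherwise, and transfer the restriction of $\nu$ from $e_1(Z)$ to a measure $\lambda$ on $Z$. All the $e_i$ have absolutely continuous distributions under $\lambda$. Indeed, if this holds for $e_i$, it holds for $v_i$ by (5). If $\nu(D)=0$, then for almost every $v$ there is no $e\in D$ with $v\in e$ and $P(e|v)>0$. Therefore $\lambda\{e_{i+1}\in D\}=0$.

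Neither $v_0$ nor $v_r$ is injective on a set of positive measure. For suppose that $v_r$ is injective on a Borel set $Z'\subseteq Z$, and takes values in $S_t$. Then $e_r(Z')$ is Borel and contains at most one $e$ with a given coordinate $e(t)=v$. This $e$ has $P(e|v)=0$. So $\nu(e_r(Z'))=0$, and hence $\lambda(Z')=0$. The argument for $v_0$ is the same.

Restrict $Z$ to a set of positive measure on which the densities of the distributions of both ends are bounded. After division by a constant, $\lambda$ becomes a flow. Now (FA7) gives flows $\eta_k$, with masses bounded away from zero, carried by sets $Z_k$ with $\lambda(Z_k)\to0$. Since $\nu(e_1(Z_k))$ is proportional to $\lambda(Z_k)$, these flows escape. This contradiction proves the claim.

**3rd step.** *For each $r$ there is a Borel function $\varepsilon_r>0$ on $S$ such that, after deletion of a null set of situations, every walk of length at most $r$ from $v$ to $w$ satisfies*

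$$P(e_i|v_{i-1})=0\quad\text{or}\quad P(e_i|v_{i-1})\ge\min\{\varepsilon_r(v),\varepsilon_r(w)\}\qquad\text{for all }i.\tag{8}$$

We first convert a bound on flows into a statement about individual walks. The argument is analogous to the duality between moduli of curve families and measures on curves [2].

Let $W$ be a Borel set of walks of length $l$, and suppose that all flows carried by $W$ have mass at most $\delta$, where $\delta>0$. For $s=1,2,\dots$ apply (FA5), using $\mu$ for the two ends, $2^s\mu$ for the interior signals and $2^s\nu$ for the situations. We obtain non-negative functions $h_s$ on $S$ and $h'_s$ on $S\sqcup Y$ with

$$\int h_s\,d\mu\le2\delta,\qquad\int h_s'\,d(\mu+\nu)\le2^{1-s}\delta,$$

such that on $W$

$$h_s(v_0)+h_s(v_l)+\sum_{0<i<l}h'_s(v_i)+\sum_{i=1}^lh'_s(e_i)\ge1 .$$

Here $h'_s\to0$ a.e. By (FA3) and Fatou's lemma, the means of a subsequence of the $h_s$ converge a.e. to a function $h$ with $\int h\,d\mu\le2\delta$. Delete the situations at which, or at a coordinate of which, one of these convergences fails. They form a null set by (5). Every remaining walk of $W$ has an end in the set $\{h\ge1/2\}$, whose measure is at most $4\delta$.

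Now let

$$\Delta_k=\{e:0<P(e|v)<1/k\text{ for some }v\in e\}.$$

Then $\Delta_k\downarrow\emptyset$. Since no flows escape, the supremum of the masses of flows of a given length carried by walks meeting $\Delta_k$ tends to zero. By the preceding argument, there are $k_1<k_2<\dots$ and Borel sets $B_s$ with $\mu(B_s)\le2^{-s}$ having the following property. After deletion of a null set of situations, each walk of length at most $r$ meeting $\Delta_{k_s}$ has an end in $B_s$.

Delete also the situations with a coordinate in the null set $\limsup B_s$, and put $\varepsilon_r=1$ on that set. For any other $v$, let $s(v)$ be the least number such that $v\notin B_s$ for all $s\ge s(v)$, and put $\varepsilon_r(v)=1/k_{s(v)}$. A remaining walk from $v$ to $w$ avoids $\Delta_{k_s}$ for $s=\max\{s(v),s(w)\}$. This gives (8).

**4th step.** Let $Y_0$ be what remains after the countably many deletions in the 2nd and 3rd steps. Define $K_r(v)$ as the set of situations occurring in the walks of length $l\le r$ that lie in $Y_0$, start at $v$, and are of one of two kinds:

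- *first kind:* $P(e_i|v_{i-1})\ge\varepsilon_r(v)$ for all $i$;
- *second kind:* $P(e_l|v_l)=0$.

There are finitely many walks of the first kind, since at each move there are at most $|\mathcal J|/\varepsilon_r(v)$ choices of the next situation.

For each $l$ there is at most one walk of the second kind. Given two, we could follow one backwards from its end to the last term of their common initial part, and then follow the other to its end. The result would be an invisible walk in $Y_0$.

Thus $K_r(v)$ is finite, and its graph is Borel by (FA4).

Finally, take a walk of length at most $r$ in $Y_0$ from $v$ to $w$. Reversing it if necessary, suppose that $\varepsilon_r(v)\le\varepsilon_r(w)$. If all the numbers $P(e_i|v_{i-1})$ are positive, the walk is of the first kind by (8). Otherwise let $i$ be the first index with $P(e_i|v_{i-1})=0$. Then $e_1,\dots,e_{i-1}\in K_r(v)$ by (8). The rest of the walk, read from $w$ back to $v_{i-1}$, is of the second kind, so its situations belong to $K_r(w)$. This proves (T) and completes the proof of Theorem 1. ∎

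### 4.4. Proof of Theorem 2

*(c) implies (a).* Condition (c) is preserved when $Y_0$ is decreased by a null set. So we may suppose that $g(e,\hat x)\ge0$ on $Y_0$, and that together with $e\in S_{I_t}$ the set $Y_0$ contains its restrictions to all $I_j$, $j\prec t$. The map assigning to a history its last signal is finite-to-one on $Y_0$. By (FA4), the set $M$ of forgotten histories is Borel.

Let $x\in H$ and $\Delta_k\downarrow\emptyset$, where we may take $\Delta_k\subseteq Y_0$. Let $B_k$ consist of all coordinates of the histories in $M\cap\Delta_k$. Let $C_k$ consist of the last signals of histories in $\Delta_k$, excluding those in $B_k$. These sets are Borel, and each signal belongs to only finitely many of them. Each $v\in C_k$ is the last signal of exactly one history in $Y_0$.

Put $x^k=\hat x$ on $B_k$, and $x^k=x$ outside $B_k\cup C_k$. Take the indices $t$ in an order compatible with $\prec$. Using (F′) and (FA4), define $x^k$ on $C_k\cap S_t$ so that the constraint holds at the corresponding history. Then $x^k\to x$.

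It remains to check the constraint at a history $e\in\Delta_k\cap S_{I_t}$ with $e(t)\in B_k$. If $e\in M$, all its coordinates are in $B_k$. If $e\notin M$, choose $e'\in M\cap\Delta_k$ having $e(t)$ as a coordinate. The restriction of $e'$ to $I_t$ belongs to $Y_0$ and has the same last signal as $e$, so it equals $e$. Again all coordinates of $e$ are in $B_k$. In both cases $g(e,x^k)=g(e,\hat x)\ge0$, and Proposition 1 applies.

*(b) implies (c).* In the problems below we put $g=1$ wherever no constraint is specified.

Suppose first that, for some $t$, the map $e\mapsto e(t)$ is not finite-to-one on any subset of $S_{I_t}$ of full measure. Take $\gamma$ and $U$ from (FA8), impose $a_t\le\gamma(e)$ on $S_{I_t}$, and put $b=\chi_U$. Conditions (D) and (F′) hold with $a_t=-1$. Every feasible program is non-positive a.e. on $U$, so $0$ is optimal. By Proposition 2 this contradicts (b).

Hence there is a Borel set $Y_1$ of full measure on which the last-signal map is finite-to-one. We may suppose that $P(e|v)>0$ for every $e\in Y_1$ with last signal $v$. Let $M_t$ be the set of its forgotten histories in $S_{I_t}$. It is enough to prove that, for $j\prec t$, the map $e\mapsto e(j)$ is finite-to-one on a subset of $M_t$ of full measure. Deleting the exceptional sets then gives (c).

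Suppose that this fails for some $j$ and $t$. By (FA4), split $M_t$ into Borel sets $M'$ and $M''$, each containing a history with every last signal that occurs in $M_t$. The property fails on at least one of them, say on $M'$. Apply (FA8) to the restriction of $\nu$ to $M'$ and the map $e\mapsto e(j)$. Decrease $U$ to the part where the image measure has positive density with respect to $\mu$. Put $b=\chi_U$ and impose

$$a_j\le a_t+\gamma(e)\quad(e\in M'),$$

$$a_t\le\min\{\gamma(e'):e'\in M',\ e'(t)=e(t)\}\quad(e\in M'').$$

Condition (D) holds with $a_j=-1$ and $a_t=-1/2$. Condition (F′) holds with $a_t=a_j$ on $M'$ and $a_t=0$ on $M''$. Also $g(e,0)>0$ for all $e$.

For almost every last signal, a feasible program $x$ satisfies the constraints at all the corresponding histories in $Y_1$, because they have positive conditional probabilities. Adding the two inequalities gives $x(e(j))\le2\gamma(e)$ a.e. on $M'$. So $x\le0$ a.e. on $U$, the program $0$ is optimal, and Proposition 2 again contradicts (b). ∎

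### 4.5. Proofs of the corollaries

*Corollary 1.* Every set of full measure contains all the situations of positive probability. So (T) implies that any two signals are joined by finitely many walks of each length. Conversely, suppose that this is so, and enumerate the signals. Let $K_r(v)$ consist of the situations on the walks of length at most $r$ from $v$ to signals numbered no later than $v$. These sets satisfy (T).

Now take a ball centred at a signal $v$; every ball is contained in one of this form. Choose in it a spanning tree of shortest paths from $v$. The ball has finitely many cycles exactly when finitely many of its edges lie outside the tree. If infinitely many do, closing each of them through the tree gives infinitely many walks from $v$ to $v$ of bounded length. If finitely many do, note that a walk inside the ball with given ends is determined by the sequence of directed non-tree edges it uses. So there are finitely many such walks of each length. ∎

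*Corollary 2.* Condition (T) is clear when both signals take finitely many values. If $\xi_1=\varphi(\xi_2)$, let $Y_0$ be the graph of $\varphi$, and put $K_r(w)=\{(\varphi(w),w)\}$ for $w\in S_2$ and $K_r(v)=\emptyset$ for $v\in S_1$. Each situation of a walk then has its second coordinate at an end of the walk, so (T) holds.

Conversely, (T) implies, by Theorem 1 and the 2nd step, that almost every situation has positive conditional probability given one of its coordinates. This excludes Gaussian vectors neither of which is a function of the other. It also excludes independent signals whose laws both have continuous parts.

In the remaining independent case to be excluded, one law has two atoms $v,v'$ and the other is not carried by a finite set. Then every set of full measure contains infinitely many walks of length 2 from $v$ to $v'$, contrary to (T). ∎

In Example 2, the law of $(\xi_1,\sigma_k\xi_1)$ has Haar marginals and defines a flow of length 1 and mass 1. It is carried by a set of $\nu$-measure $P(\zeta=k)$, which tends to zero. These flows escape, so (T) fails by the 1st step and Theorem 1.
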